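# A Lloyd step up to rigid motion: optimal quantum algorithms without the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear algorithms for one iteration of $k$-means approximate the coordinates of the new centroids. Quantum algorithms for this task pay a factor $\sqrt d$, and in high dimension they have the same $1/\varepsilon^2$ dependence on the accuracy as classical sampling. Chen et al. (2025) argued that such algorithms should respect the rigid-motion symmetry of $k$-means. We ask what an iteration costs when only its *invariant content* has to be reported.

For balanced clusters with within-cluster variance $\phi$, we show that the quantum query complexity is $\Theta(k\sqrt{r\phi}/\varepsilon)$ for small $\varepsilon$ and large $n$. Here $r=\min\{d,\log n\}$ for a classical rule giving every point-to-centroid distance, or just the next partition, and $r=\min\{d,k\}$ for the centroids up to a rigid motion. Classically these tasks still need $\Theta(k^2\phi/\varepsilon^2)$ queries. The assignment rule of Lloyd's algorithm can therefore be updated quadratically faster in every dimension, up to a factor $\sqrt{\log n}$. The main tool is a quantum mean estimator that also reports the Gram matrix of its own errors.

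## 1 Introduction

In $k$-means clustering we are given $v_1,\dots,v_n\in\mathbb R^d$, and we look for $k$ centers that make the mean squared distance from a point to its nearest center small. The standard heuristic is Lloyd's algorithm [Llo82]. One iteration takes centers $c_1^0,\dots,c_k^0$, forms the cluster $C_j$ of points nearest to $c_j^0$, and moves that center to the centroid
$$c_j=\frac1{|C_j|}\sum_{i\in C_j}v_i .$$

Chen et al. [CRS+25] emphasized that this iteration commutes with rigid motions. They gave sampling algorithms whose cost is governed by invariant quantities, namely the cluster sizes and the within-cluster variance $\phi$. Their goal, like that of earlier work, is the following.

- **Coordinates.** Output $\hat c_1,\dots,\hat c_k$ with $\|\hat c_j-c_j\|\le\varepsilon$ for all $j$.

Coordinates are not invariant, and the next iteration uses them only through the distances $\|v_i-c_j\|$. So it is natural to ask: *what does the invariant content of a Lloyd step cost?* We consider three versions.

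- **Distances.** Output functions $D_1,\dots,D_k$ with $\big|D_j(v_i)-\|v_i-c_j\|\big|\le\varepsilon$ for all $i$ and $j$.
- **Labels.** Output a rule $\hat\ell:\mathbb R^d\to[k]$ with $\|v_i-c_{\hat\ell(v_i)}\|\le\min_j\|v_i-c_j\|+2\varepsilon$ for all $i$.
- **Shape.** Output $\hat c_1,\dots,\hat c_k$ such that some isometry $R$ of $\mathbb R^d$ satisfies $\|R\hat c_j-c_j\|\le\varepsilon$ for all $j$.

All outputs are classical and are evaluated without further queries. A solution to Coordinates solves all three tasks, and a solution to Distances solves Labels.

### 1.1 Prior Work

**Approximate Lloyd steps.** The $q$-means algorithm [KLLP19] allows errors in both the centroids and the labels. For balanced clusters, [CRS+25] solves Coordinates with $O(k^2\phi/\varepsilon^2+k\log k)$ uniform samples, or with $\tilde O(k^{5/2}\sqrt d(\sqrt\phi/\varepsilon+\sqrt d))$ quantum queries. Cornelissen, Doriguello, Luongo and Tang [CDLT25] use
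$$\tilde O\Big(\frac{k^{3/2}}{\varepsilon}\Big(\sqrt{k/n}\,\|V\|+\frac{\sqrt d}{n}\sum_i\|v_i\|\Big)\Big)$$
quantum queries, where $V$ is the data matrix. They also prove lower bounds for Coordinates with entrywise queries.

**Mean estimation.** The factor $\sqrt d$ comes from multivariate mean estimation [CHJ22], which builds on Jordan's gradient algorithm [Jor05]. By [CHJ22, Theorems 3.7 and 3.8] this factor is unavoidable, and there is no speedup with fewer than $d$ queries. Tang [Tan25] removed most of the logarithmic factors.

The closest work to ours is the *quantum isotropifier* of Marsden, O'Carroll, Sidford and Zhang [MOSZ25]. With $\tilde O(\sigma/\varepsilon)$ queries it estimates the mean of a vector of variance $\sigma^2$ so that the error in any fixed direction is at most $\varepsilon$ with high probability. We use the same idea for the terms that are linear in the error. Distances and shapes also involve quadratic terms, and Section 1.3 explains why these need something more.

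**Distance estimation.** The distance from one *given* point to a centroid can be estimated without an explicit dependence on $d$ [LMR13, WKS15]. Those methods query the data again for each evaluation, and their cost depends on the norms of the data.

### 1.2 Outline and Contributions

**1. Dimension-free algorithms.** In Section 2 we solve Distances and Labels with $\log n$ in place of $d$, and Shape with $k$ in place of $d$. The bounds hide no logarithmic factors. The rule produced by one iteration can be fed to the next.

**2. An estimator that reports its error.** Both results rest on Theorem 2.7. It estimates $k$ means at once and also returns the inner products of the $k$ error vectors, with an accuracy that does not depend on $d$.

**3. Matching lower bounds.** In Section 3 we show that the leading terms are optimal up to constants, including the factor $\sqrt{\log n}$. We also show that classical algorithms gain nothing, in the worst case, from the weaker goals.

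| Task | Classical | Quantum, via [CRS+25] | Quantum, this paper |
|---|---|---|---|
| Distances, Labels | $\Theta(k^2\phi/\varepsilon^2)$ | $\tilde O(k^{5/2}\sqrt{d\phi}/\varepsilon)$ | $\Theta\big(k\sqrt{\min\{d,\log n\}\,\phi}/\varepsilon\big)$ |
| Shape | $\Theta(k^2\phi/\varepsilon^2)$ | $\tilde O(k^{5/2}\sqrt{d\phi}/\varepsilon)$ | $\Theta\big(k\sqrt{\min\{d,k\}\,\phi}/\varepsilon\big)$ |

**Table 1:** Leading terms of the query complexity for balanced clusters. The lower bounds hold in the parameter ranges of Section 3.1. The classical upper bound is from [CRS+25].

### 1.3 Why the dimension disappears

A random projection does not give these bounds. To preserve distances of order $\sqrt\phi$ up to $\varepsilon$, it needs about $\phi/\varepsilon^2$ dimensions, and the factor $\sqrt d$ then restores the rate $1/\varepsilon^2$. Isotropic errors leave a different obstacle.

**Example 1.1.** Suppose that we observe $Z=c+g$ with $g\sim N(0,\tau^2I_d)$. For a fixed point $y$,
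$$\|y-Z\|^2=\|y-c\|^2-2\langle y-c,g\rangle+\|g\|^2 .$$
The middle term has order $\tau\|y-c\|$ in every dimension. The last term fluctuates by $\tau^2\sqrt{2d}$. Subtracting its expectation leaves a distance error of order $\tau d^{1/4}$ when $y$ is near $c$. If we were told $\|g\|^2$ up to $\tau^2$, the error would be $O(\tau)$.

An estimator does not usually know the size of its own error. A quantum estimator, however, can be viewed as *translating a probe register* by the unknown mean. The error $g$ is then the position of the probe before the translation, so $\|g\|^2$ can be recorded before the translation is applied. Recording it disturbs the probe. We show that at resolution $\tau^2$ the disturbance is spread evenly over the coordinates and costs only a constant factor.

The resulting assignment rule is a power diagram [Aur87]. Its sites may be about $\tau\sqrt d$ away from the true centroids, and it still labels the data correctly up to the allowed slack.

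### 1.4 Notation and conventions

We allow the current clusters to be given by any known rule $\ell:\mathbb R^d\to[k]$, such as the nearest initial center. Write $\ell_i=\ell(v_i)$, $C_j=\{i:\ell_i=j\}$ and $w_j=|C_j|/n$. The algorithm is given positive numbers $k_C$ and $\phi$ with
$$\min_j w_j\ge\frac1{k_C},\qquad \frac1n\sum_{i\in[n]}\|v_i-c_{\ell_i}\|^2\le\phi. \tag{1.1}$$
The clusters are *balanced* if $k_C=\Theta(k)$.

For a matrix $X$, we write $X_j$ for its $j$-th column, $\|X\|$ for its spectral norm and $\|X\|_F$ for its Frobenius norm. We put $t_+=\max\{t,0\}$, and for symmetric $B$ we define $B_+$ by applying this map to the eigenvalues.

## 2 Quantum algorithm

### 2.1 Computational model

We use the model of [CRS+25]. A query applies $|i\rangle|0\rangle\mapsto|i\rangle|v_i\rangle$ or its inverse, and its action at index $i$ depends only on $v_i$. Arithmetic is exact, and only queries are counted. Thus any known function of $v_i$ can be computed and uncomputed with two queries.

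If the initial centers are also stored in QRAM, we read them once, using $k$ queries. This accounts for one factor of $k$ in Table 1, since [CRS+25] reloads them for every label.

### 2.2 Core primitives

The first tool writes a mean into a phase.

**Lemma 2.1 (Phase oracle for a mean).** *Let $Y_i\in\mathbb R^D$ be a known function of $v_i$, with mean $\mu=\frac1n\sum_iY_i$ and $\frac1n\sum_i\|Y_i\|^2\le\sigma^2$. Let $|\Psi\rangle=\sum_x|x\rangle|\Psi_x\rangle$ be a unit vector, where $x$ ranges over a finite subset of $\mathbb R^D$ and*
$$\sum_x\|\Psi_x\|^2\,xx^T\preceq s^2I .$$
*Given $s,\sigma>0$, one can use $O(1+s\sigma)$ queries to map $|\Psi\rangle$ to a state within trace distance $0.005$ of $\sum_xe^{\mathrm i\langle x,\mu\rangle}|x\rangle|\Psi_x\rangle$.*

Related phase oracles appear in [CHJ22, Tan25], and [CAG26] treats scalar mean estimation with transducers. Appendix A.1 proves the form we need. The proof combines the Grover operator of Kothari and O'Donnell [KO23] with the catalyst method of Belovs, Jeffery and Yolcu [BY23, BJY24].

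We also use two standard inequalities.

**Imported Theorem 2.2.**

1. *(Hoeffding.) If $X_a$ are independent with mean zero and $|X_a|\le\beta$, then $\Pr(\sum_au_aX_a>t\beta\|u\|)\le e^{-t^2/2}$ for every fixed $u$ and $t>0$.*
2. *([Bha97, Theorem X.1.1].) If $X$ and $Y$ are positive semidefinite, then $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$.*

### 2.3 Algorithm and main results

Put
$$\lambda(p)=\min\big\{\sqrt d,\sqrt{2\ln(200p)}\big\}.$$
Algorithm 1 calls two subroutines from Section 2.4. Algorithm 2 returns an estimate $Z$ of a matrix mean and a report $H$ on its error. Algorithm 3 supplies one point from each cluster and estimates of the cluster sizes.

> **Algorithm 1 (Invariant $k$-means, one iteration).**
>
> 1. Run Algorithm 3 to obtain $A=[a_1,\dots,a_k]$ and $\hat w_1,\dots,\hat w_k$.
> 2. Let $Y_i=(v_i-a_{\ell_i})e_{\ell_i}^T/\hat w_{\ell_i}\in\mathbb R^{d\times k}$ and $\sigma=21k_C\sqrt\phi$.
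> 3. *For distances to a set $S$:* run Algorithm 2 in diagonal mode with $\tau=\varepsilon/(8\lambda(k|S|))$. Output
> $$D_j(y)=\big(\|y-a_j-Z_j\|^2-H_{jj}\big)_+^{1/2}.$$
> 4. *For the shape:* run Algorithm 2 in full mode with $\tau=\varepsilon/(56\sqrt{\min\{d,k\}})$. If $d\le k$, output the columns of $A+Z$. Otherwise output the columns of $\big((A+Z)^T(A+Z)-H\big)_+^{1/2}$, padded with zeros.

**Theorem 2.3 (Distances).** *Assume (1.1). Let $S\subset\mathbb R^d$ be a fixed, finite, nonempty set. It may depend on the data, and the algorithm is told only its size. Using*
$$O\Big(\frac{k_C\sqrt\phi}{\varepsilon}\sqrt{\min\{d,\log(2k|S|)\}}+k_C\log(2k)\Big)$$
*queries, Algorithm 1 outputs functions that, with probability at least $9/10$, satisfy*
$$\forall y\in S,\ j\in[k]:\qquad\big|D_j(y)-\|y-c_j\|\big|\le\varepsilon .$$

Taking $S$ to be the data set solves Distances, and then $\hat\ell(y)=\operatorname{argmin}_jD_j(y)$ solves Labels. Taking $S=\{c_1^0,\dots,c_k^0\}$ estimates how far each center moves, which is the usual stopping test.

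**Theorem 2.4 (Shape).** *Assume (1.1). Algorithm 1 solves Shape with probability at least $9/10$ using*
$$O\Big(\frac{k_C\sqrt\phi}{\varepsilon}\sqrt{\min\{d,k\}}+k_C\log(2k)\Big)\quad\text{queries.}$$

**Remark 2.5.** In Theorem 2.3, the pointwise median of $O(\log(1/\delta))$ independent outputs fails with probability at most $\delta$.

**Corollary 2.6.** *Suppose that in each of the first $T$ iterations of the exact Lloyd algorithm, every cluster has at least $n/k_C$ points, and every point is closer to its nearest new centroid than to any other by more than $2\varepsilon$. Then rules giving all $T$ new partitions exactly can be found with probability $9/10$, at $O(T\log(2T))$ times the cost of Theorem 2.3 with $|S|=n$.*

### 2.4 Subroutines of the algorithm

#### 2.4.1 Mean estimation that reports its error

The estimator has two modes.

- In *diagonal mode*, $E=\{(j,j):j\in[k]\}$ and $\Delta=1$.
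- In *full mode*, $E=\{(j,l):1\le j\le l\le k\}$ and $\Delta=k$. Arrays indexed by $E$ are then read as symmetric matrices.

For $P\in\mathbb Z^{d\times k}$, let $\Gamma(P)=(\langle P_j,P_l\rangle)_{(j,l)\in E}$.

We use the cosine window familiar from phase estimation [BDM99]. For an integer $L\ge1$, put $f_L(t)=L^{-1/2}\cos(\pi t/2L)$ for integers $|t|<L$, and $f_L(t)=0$ otherwise. This is an even, nonnegative unit vector in $\ell_2(\mathbb Z)$. It has at most $2L$ nonzero consecutive differences, each at most $\frac\pi2L^{-3/2}$ in absolute value. Hence
$$\|f_L(\cdot-t)-f_L\|\le3|t|/L\qquad(t\in\mathbb Z). \tag{2.1}$$

For odd $Q$, represent $\mathbb Z_Q$ by the integers in $(-Q/2,Q/2)$. Let $S_{aj}$ add one to entry $(a,j)$ of a register $P\in\mathbb Z_Q^{d\times k}$. The Fourier basis $|\theta\rangle$ of this register satisfies $S_{aj}|\theta\rangle=e^{\mathrm i\theta_{aj}}|\theta\rangle$ with $\theta_{aj}\in(-\pi,\pi)$.

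> **Algorithm 2 (Mean estimation with an error report).**
> Input: matrices $Y_i\in\mathbb R^{d\times k}$ given as a known function of $v_i$, numbers $\sigma,\tau>0$, and a mode.
>
> 1. Set $M=\lceil2000\sqrt{dk}\rceil$ and $L=\lceil\sqrt\Delta\rceil M^2$. Choose an odd $Q>2(M+M\sigma/\tau+1)$.
> 2. Prepare the product state with amplitudes $\psi(P)\chi(u)$, where $\psi(P)=\prod_{a,j}f_M(P_{aj})$ and $\chi(u)=\prod_{e\in E}f_L(u_e)$.
> 3. Add $\Gamma(P)$ to the integer register $u$. This gives $\Psi(P,u)=\psi(P)\,\chi(u-\Gamma(P))$.
> 4. In the Fourier basis of the first register, apply Lemma 2.1 with $x=M\theta/\tau$ and $s=15/\tau$.
> 5. Measure $(P,u)$. Output $Z=(\tau/M)P$ and $H=(\tau/M)^2u$.

**Theorem 2.7.** *Let the $Y_i$ have mean $\mu$, and suppose $\frac1n\sum_i\|Y_i\|_F^2\le\sigma^2$. Algorithm 2 makes $O(1+\sigma/\tau)$ queries. Its output is within total variation distance $0.01$ of*
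$$Z=\mu'+G,\qquad H_{jl}=\langle G_j,G_l\rangle+\Xi_{jl}\quad((j,l)\in E). \tag{2.2}$$
*Here $\mu'$ is deterministic with $\|\mu'-\mu\|_F\le\tau$. The entries $G_{aj}$ and $\Xi_{jl}$, $(j,l)\in E$, are mutually independent with mean zero, and*
$$|G_{aj}|\le\tau,\qquad|\Xi_{jl}|\le\lceil\sqrt\Delta\rceil\tau^2 .$$

**Proof.** Let $\theta$ be the outcome of measuring the first register of $\Psi$ in the Fourier basis, and let $x=M\theta/\tau\in\mathbb R^{dk}$. We first verify the hypothesis of Lemma 2.1:
$$\mathbb E[xx^T]\preceq(15/\tau)^2I. \tag{2.3}$$

**Off-diagonal entries.** Negating one row of $P$ preserves $\psi$ and $\Gamma$, so it fixes $\Psi$. Negating column $j$ of $P$, together with the off-diagonal entries of $u$ that involve $j$, also fixes $\Psi$. The law of $\theta$ is therefore invariant under negating any one row or any one column. Two distinct entries lie in different rows or in different columns, so their product has mean zero.

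**Diagonal entries.** Fix $(a,j)$, and let $P'$ be $P$ with that entry decreased by one. Then
$$(S_{aj}\Psi-\Psi)(P,u)=\big(\psi(P')-\psi(P)\big)\chi(u-\Gamma(P'))+\psi(P)\big(\chi(u-\Gamma(P'))-\chi(u-\Gamma(P))\big).$$
By (2.1), the first term has norm at most $3/M$.

For the second term, suppose $\psi(P)\ne0$. Then $\Gamma(P)-\Gamma(P')$ has at most $\Delta$ nonzero entries, each of absolute value at most $2M$. For unit vectors $y_e,y_e'$ with nonnegative entries,
$$\Big\|\bigotimes_ey_e-\bigotimes_ey'_e\Big\|^2=2\Big(1-\prod_e\langle y_e,y'_e\rangle\Big)\le\sum_e\|y_e-y'_e\|^2 .$$
By (2.1), the second term thus has norm at most $\sqrt\Delta\cdot6M/L\le6/M$.

We conclude that $\mathbb E|e^{\mathrm i\theta_{aj}}-1|^2=\|S_{aj}\Psi-\Psi\|^2\le(9/M)^2$. Since $|t|\le\frac\pi2|e^{\mathrm it}-1|$ on $[-\pi,\pi]$, we get $\mathbb E[\theta_{aj}^2]\le(15/M)^2$. This proves (2.3).

**Putting it together.** Obtain $\mu'$ by rounding each entry of $\mu$ to the nearest multiple of $\tau/M$. Then $\|\mu'-\mu\|_F\le\tau/4000$. By (2.3), replacing the phase $e^{\mathrm i\langle x,\mu\rangle}$ by $e^{\mathrm i\langle x,\mu'\rangle}$ changes the state by at most $15/4000<0.005$ in norm.

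The latter phase is exactly the translation of the first register by the integer matrix $M\mu'/\tau$. By the choice of $Q$, the translation does not wrap around. Measuring the translated state gives
$$P=M\mu'/\tau+P^0,\qquad u=\Gamma(P^0)+u^0,$$
where $P^0$ and $u^0$ are independent with laws $\psi^2$ and $\chi^2$. This is (2.2) with $G=(\tau/M)P^0$ and $\Xi=(\tau/M)^2u^0$. Lemma 2.1 adds at most $0.005$ to the distance and gives the query bound. ∎

#### 2.4.2 Removing the error

The next two lemmas concern the ideal law (2.2).

**Lemma 2.8.** *In diagonal mode, fix $p\ge1$ pairs $(y,j)\in\mathbb R^d\times[k]$. With probability at least $0.99$, all of them satisfy*
$$\Big|\big(\|y-Z_j\|^2-H_{jj}\big)_+^{1/2}-\|y-\mu_j\|\Big|\le4\lambda(p)\tau .$$

**Proof.** Put $\alpha=\lambda(p)\tau\ge\tau$ and $\rho=\|y-\mu'_j\|$. The term $\|G_j\|^2$ cancels, leaving
$$q:=\|y-Z_j\|^2-H_{jj}=\rho^2-2\langle y-\mu'_j,G_j\rangle-\Xi_{jj}.$$
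With probability at least $0.99$, every pair satisfies $|\langle y-\mu'_j,G_j\rangle|\le\alpha\rho$. This follows from Cauchy–Schwarz if $\lambda(p)=\sqrt d$, and otherwise from Hoeffding's inequality and a union bound.

On this event $|q-\rho^2|\le2\alpha\rho+\alpha^2$. So $q\le(\rho+\alpha)^2$, and $q\ge(\rho-3\alpha)^2$ whenever $\rho\ge3\alpha$. In all cases $|q_+^{1/2}-\rho|\le3\alpha$. Replacing $\mu'_j$ by $\mu_j$ adds at most $\tau$. ∎

**Lemma 2.9.** *In full mode with $d\ge k$, fix $A\in\mathbb R^{d\times k}$ and let $B=(A+Z)^T(A+Z)-H$. With probability at least $0.99$, some $W\in\mathbb R^{d\times k}$ with orthonormal columns satisfies*
$$\|WB_+^{1/2}-(A+\mu)\|\le28\sqrt k\,\tau .$$

**Proof.** Let $\Pi$ be the orthogonal projector onto the column span of $A+\mu'$. It is deterministic and has rank at most $k$. Put $F=A+\mu'+\Pi G$. The two terms of $A+Z=F+(I-\Pi)G$ have orthogonal column spans, so
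$$B=F^TF+G^T(I-\Pi)G-G^TG-\Xi=F^TF-G^T\Pi G-\Xi .$$
Only the part of $G$ in a subspace of dimension at most $k$ remains.

Apply Lemma A.1 to $G$, to the upper triangle of $\Xi$, and to the strict lower triangle of $\Xi$. The entries of $\Xi$ are bounded by $2\sqrt k\tau^2$. So, with probability at least $0.997$,
$$\|\Pi G\|\le10\sqrt k\,\tau,\qquad\|\Xi\|\le40k\tau^2,$$
and therefore $\|B-F^TF\|\le140k\tau^2$.

Since $F^TF\succeq0$, no eigenvalue of $B$ is below $-140k\tau^2$. Hence $\|B_+-F^TF\|\le280k\tau^2$, and Imported Theorem 2.2 gives
$$\|B_+^{1/2}-(F^TF)^{1/2}\|\le17\sqrt k\,\tau .$$
Take $W$ from a polar decomposition $F=W(F^TF)^{1/2}$. The claim follows because $\|F-(A+\mu)\|\le\tau+10\sqrt k\,\tau$. ∎

#### 2.4.3 Cluster sizes

A centroid is a ratio of two means, so we also need the cluster sizes. The precision needed for $w_j$ depends on the distance from $a_j$ to $c_j$, which we estimate first.

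> **Algorithm 3 (Reference points and cluster sizes).**
>
> 1. Draw $\lceil8k_C\ln(200k)\rceil$ independent uniform samples. Let $a_j$ be the first one in cluster $j$, and let $\tilde w_j$ be the fraction of samples in cluster $j$.
> 2. Run Algorithm 2 in diagonal mode on $(v_i-a_{\ell_i})e_{\ell_i}^T/\tilde w_{\ell_i}$, with $\sigma=21k_C\sqrt\phi$ and $\tau=\varepsilon/(4\lambda(k))$. Set $s_j=2(\|Z_j\|^2-H_{jj})_+^{1/2}+2\varepsilon$.
> 3. Run Algorithm 2 in diagonal mode on $s_{\ell_i}e_{\ell_i}^T\in\mathbb R^{1\times k}$, with $\sigma^2=32(100\phi+\varepsilon^2)$ and $\tau=\varepsilon/(8k_C)$. Set $\hat w_j=Z_j/s_j$.
>
> Abort if a cluster is missed in line 1 or if some $\hat w_j\le0$.

**Lemma 2.10.** *Algorithm 3 makes $O(\lambda(k)k_C\sqrt\phi/\varepsilon+k_C\log(2k))$ queries. Put $\bar c_j=a_j+(w_j/\hat w_j)(c_j-a_j)$. With probability at least $0.95$, for all $j$,*
$$\frac1n\sum_i\|v_i-a_{\ell_i}\|^2\le101\phi,\qquad\hat w_j\ge\frac{w_j}2,\qquad\|\bar c_j-c_j\|\le\frac\varepsilon2 .$$

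**Proof.** The query bound follows from Theorem 2.7. Write $\delta_j=\|c_j-a_j\|$.

**Line 1.** By the Chernoff bound, $w_j/2\le\tilde w_j\le2w_j$ for all $j$, except with probability $0.01$. For the analysis, extend the sample to an infinite sequence. Its first point in cluster $j$ is uniform in that cluster, so $\mathbb E\sum_jw_j\delta_j^2\le\phi$. By Markov's inequality, $\sum_jw_j\delta_j^2\le100\phi$ except with probability $0.01$. Then
$$\frac1n\sum_i\|v_i-a_{\ell_i}\|^2=\frac1n\sum_i\|v_i-c_{\ell_i}\|^2+\sum_jw_j\delta_j^2\le101\phi .$$

**Line 2.** The second moment is at most $4k_C^2\cdot101\phi\le\sigma^2$. Column $j$ of the mean is $(w_j/\tilde w_j)(c_j-a_j)$, whose norm lies in $[\delta_j/2,2\delta_j]$. Apply Theorem 2.7, and Lemma 2.8 with the pairs $(0,j)$. Except with probability $0.02$, each of these norms is estimated to within $\varepsilon$, and so
$$\max\{\delta_j,2\varepsilon\}\le s_j\le4\delta_j+4\varepsilon .$$

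**Line 3.** The second moment is $\sum_jw_js_j^2\le32(100\phi+\varepsilon^2)$, and entry $j$ of the mean is $s_jw_j$. Except with probability $0.01$, all entries satisfy $|Z_j-s_jw_j|\le2\tau\le\varepsilon w_j/4$. Thus
$$|\hat w_j-w_j|\le\frac{\varepsilon w_j}{4s_j}\le\frac{w_j}8,\qquad\|\bar c_j-c_j\|=\frac{|w_j-\hat w_j|}{\hat w_j}\,\delta_j\le\frac{\varepsilon\delta_j}{2s_j}\le\frac\varepsilon2 .\qquad∎$$

### 2.5 Proof of the main bounds

**Proof of Theorems 2.3 and 2.4.** Condition on an outcome of Algorithm 3 for which the conclusions of Lemma 2.10 hold. The matrices $Y_i$ of Algorithm 1 then have second moment at most $404k_C^2\phi\le\sigma^2$. Their mean $\mu$ satisfies $A+\mu=[\bar c_1,\dots,\bar c_k]$. It suffices to solve each task for the points $\bar c_j$ with error $\varepsilon/2$.

For distances, apply Lemma 2.8 to the $k|S|$ pairs $(y-a_j,j)$ with $y\in S$. The error is at most $4\lambda(k|S|)\tau=\varepsilon/2$.

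For the shape with $d\le k$, the law (2.2) gives $\|Z_j-\mu_j\|\le(1+\sqrt d)\tau\le\varepsilon/2$. For $d>k$, apply Lemma 2.9 and complete $W$ to an orthogonal matrix $R$. Each column then has error at most $28\sqrt k\,\tau=\varepsilon/2$.

The total failure probability is at most $0.05+0.01+0.01$. The final call makes $O(1+k_C\sqrt\phi/\tau)$ queries. The cost of Algorithm 3 fits within the stated bounds, because $\lambda(k)\le\lambda(k|S|)$ and $\lambda(k)=O(\sqrt{\min\{d,k\}})$. ∎

**Proof of Corollary 2.6.** Solve Labels in each iteration with failure probability $1/(10T)$, and use the resulting rule as the next $\ell$. By the margin assumption, a valid rule gives the exact partition. The within-cluster variance does not increase along the exact iteration, so (1.1) continues to hold. ∎

## 3 Lower bounds

### 3.1 Main results

In this section an algorithm must succeed with probability at least $2/3$ on every instance satisfying (1.1).

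**Theorem 3.1.** *Let $k\ge3$ and $k_C\ge2k$, and let the integer $r\ge1$ satisfy*
$$256\sqrt r\le\frac{\sqrt{k_C\phi}}{\varepsilon}\le\frac n{k_C\sqrt r}. \tag{3.1}$$
*A quantum algorithm needs $\Omega(k_C\sqrt{r\phi}/\varepsilon)$ queries to solve*

1. *Labels or Distances, if $r\le\min\{d-1,\log_3(n/k_C)\}$;*
2. *Shape, if $r\le\min\{d,k-2\}$;*
3. *Coordinates, if $r\le d$.*

Suppose $d\ge2$ and $n\ge k_C^2$. Then parts 1 and 2 match the leading terms of Theorems 2.3 and 2.4 whenever (3.1) holds for the largest permitted $r$.

Part 3 adapts the obstruction of [CHJ22] and is included for comparison. With $r$ of order $k_C\phi/\varepsilon^2$, it shows that Coordinates costs $\Omega(k_C^{3/2}\phi/\varepsilon^2)$, already when $d$ and $n$ are polynomial in $k_C$ and $\phi/\varepsilon^2$.

**Theorem 3.2.** *Let $k\ge3$, $k_C\ge2k$, $d\ge2$, $\varepsilon\le\sqrt{k_C\phi}/256$ and $n\ge(k_C^2\phi/\varepsilon^2)^2$. A randomized classical algorithm needs $\Omega(k_C^2\phi/\varepsilon^2)$ queries for each of the four tasks.*

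### 3.2 Proofs

We hide a vector $z\in\{\pm1\}^r$ in the first centroid and show that a valid output reveals most of $z$. Set
$$\sigma=\frac{\sqrt{k_C\phi}}2,\qquad m=\Big\lceil\frac n{2rk_C}\Big\rceil,\qquad h=\Big\lceil\frac{32\varepsilon m\sqrt r}\sigma\Big\rceil,\qquad\gamma=\frac{h\sigma}{m\sqrt r}.$$
By (3.1), we have $m\le n/(rk_C)$, and the number rounded to define $h$ lies in $[1,m/4]$. Rounding at most doubles it, so
$$h\le\frac m2,\qquad32\varepsilon\le\gamma\le\frac\sigma2,\qquad\frac{\sqrt{rmn}}h\ge\frac{k_C\sqrt{r\phi}}{128\,\varepsilon}. \tag{3.2}$$

**The instances.** Cluster 1 consists of $2mr$ *active* points in $\mathbb R^r$. For each $l\in[r]$, it has $m+h$ copies of $z_l\sigma e_l$ and $m-h$ copies of $-z_l\sigma e_l$. Its centroid is $c_1=\gamma z/\sqrt r$. The other points are *passive* and do not depend on $z$. Unused coordinates are zero.

- *For Labels*, work in $\mathbb R\times\mathbb R^r$, and give the active points first coordinate $0$. Put $c_1^0=(-\gamma,0)$, $c_2^0=(2\gamma,0)$, and $c_j^0=(2j\gamma,0)$ for $j\ge3$. Cluster 2 contains the *test points*
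$$y_u=(3\gamma/4,\ \gamma u/\sqrt r),\qquad u\in\{-1,0,1\}^r,$$
together with their reflections through $c_2^0$.
- *For Shape and Coordinates*, put $c_1^0=0$. Let $c_2^0,\dots,c_k^0$ be distinct points of $\mathbb R^r$ with norm greater than $2\sigma$. For Shape we have $k-1\ge r+1$, and we choose them so that their convex hull contains the ball of radius $\sigma$ in $\mathbb R^r$.

All remaining points are copies of $c_2^0,\dots,c_k^0$, distributed so that every cluster has at least $n/k_C$ points. This is possible because no cluster is required to hold more than $2n/k_C\le n/k$ points. At least $n/2$ points are passive. Each point is nearest to the initial center of its intended cluster, and $c_j=c_j^0$ for $j\ge2$.

The active points contribute at most $2mr\sigma^2/n\le2\sigma^2/k_C$ to the within-cluster variance. The test points and their reflections contribute at most $2\cdot3^r\cdot3\gamma^2/n\le2\sigma^2/k_C$. So (1.1) holds.

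The points may be listed in any order. Whether an output is valid depends only on $z$.

**Lemma 3.3.** *If one output is valid for both $z$ and $z'$, then their Hamming distance $\rho$ is at most $r/8$.*

**Proof.** For Labels, a direct calculation gives
$$\|y_u-c_2\|^2-\|y_u-c_1\|^2=\frac{2\gamma^2\langle u,z\rangle}r,\qquad\|y_u-c_1\|+\|y_u-c_2\|\le4\gamma .$$
The centroids $c_3,\dots,c_k$ are farther from $y_u$ than $c_2$ is. If $|\langle u,z\rangle|>r/8$, the two displayed distances differ by more than $\gamma/16\ge2\varepsilon$. A valid rule then gives $y_u$ the label $1$ exactly when $\langle u,z\rangle>0$. For $u=(z-z')/2$ we have $\langle u,z\rangle=\rho=-\langle u,z'\rangle$. Hence $\rho\le r/8$.

For Shape, let $c_j'$ be the centroids for $z'$. Composing one of the two isometries with the inverse of the other gives an isometry $F$ with $\|Fc_j-c'_j\|\le2\varepsilon$ for all $j$. Since $F$ is affine, the function $y\mapsto\|Fy-y\|$ is convex. It is at most $2\varepsilon$ at $c_2,\dots,c_k$, and therefore at $c_1$, which lies in their convex hull. Thus
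$$2\gamma\sqrt{\rho/r}=\|c_1-c'_1\|\le4\varepsilon,$$
which gives $\rho\le r/8$. For Coordinates the last display is immediate. ∎

**Proof of Theorem 3.1.** We use Ambainis's adversary method [Amb02]. From the algorithm's output, choose any $\hat z$ for which it is valid, or an arbitrary $\hat z$ if there is none. By Lemma 3.3, on every instance and for uniform $l\in[r]$,
$$\Pr(\hat z_l=z_l)\ge\tfrac23\cdot\tfrac78=\tfrac7{12}. \tag{3.3}$$

**Neighboring inputs.** Choose $V$ uniformly among all orderings of all the instances, and choose $l\in[r]$ uniformly. Choose uniformly a tuple $p$ of $2h$ distinct positions holding $z_l\sigma e_l$, and a tuple $q$ of $2h$ distinct passive positions. For each $t\in[2h]$, move the passive point at $q_t$ to $p_t$ and write $-z_l\sigma e_l$ at $q_t$. The result $V'$ is an instance with $z_l$ flipped.

Every $V$ admits the same number of choices, and $(V,l,p,q)\mapsto(V',l,q,p)$ is an involution. These two tuples therefore have the same law.

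We may assume that the algorithm measures only at the end. Let $\Phi$ be the expected absolute inner product of its states on $V$ and $V'$. Initially $\Phi=1$.

**Final value.** For fixed $(V,V',l)$, let $\beta=\Pr_V(\hat z_l=z_l)-\Pr_{V'}(\hat z_l=z_l)$. By (3.3) and the symmetry, $\mathbb E\beta\ge1/6$. The final states have overlap at most $\sqrt{1-\beta^2}\le1-\beta^2/2$. So at the end $\Phi\le1-1/72$.

**Effect of one query.** Let $\alpha_i$ and $\alpha'_i$ be the norms of the components querying position $i$ on $V$ and on $V'$. The query changes $\Phi$ by at most
$$2\,\mathbb E\sum_{i\in p\cup q}\alpha_i\alpha'_i=4\,\mathbb E\sum_{i\in p}\alpha_i\alpha'_i\le4\Big(\mathbb E\sum_{i\in p}\alpha_i^2\Big)^{1/2}\Big(\mathbb E\sum_{i\in q}\alpha_i^2\Big)^{1/2}.$$
Both steps use the symmetry, and the second also uses Cauchy–Schwarz.

Given $V$, a position belongs to $p$ with probability at most $2h/(rm)$, and to $q$ with probability at most $4h/n$. Since $\sum_i\alpha_i^2\le1$, the change is at most $12h/\sqrt{rmn}$. The algorithm therefore makes $\Omega(\sqrt{rmn}/h)$ queries, and (3.2) completes the proof. ∎

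**Proof of Theorem 3.2.** Take $r=1$, for which all hypotheses of Theorem 3.1 hold. By Lemma 3.3, a valid output determines $z$. List the points in uniformly random order, and suppose the algorithm makes $T$ distinct queries. We may assume $T\le\sqrt n/10$, since otherwise the claim holds.

The answers form a sample without replacement. Their law is within total variation distance $T^2/(2n)\le0.005$ of an independent sample. The one-sample laws for $z=\pm1$ differ only by exchanging the masses $(m+h)/n$ and $(m-h)/n$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $12h^2/(nm)$. Pinsker's inequality gives
$$\tfrac13\le0.01+\sqrt{6Th^2/(nm)} .$$
Hence $T=\Omega(nm/h^2)$, which is $\Omega(k_C^2\phi/\varepsilon^2)$ by (3.2). ∎

## 4 Outlook

The factor $\sqrt d$ in quantum algorithms for a Lloyd step is the cost of locating the centroids in a coordinate system. It becomes $\sqrt{\log n}$ when we ask how the data see the centroids, and $\sqrt k$ when we ask for their shape. The worst-case classical cost is the same for all of these goals.

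Our results concern queries, and we have not optimized gate counts or the additive term $k_C\log(2k)$. Without the margin assumption of Corollary 2.6, repeating the algorithm gives a run of Lloyd's method with exact centroids and slack $2\varepsilon$ in the assignments, as long as (1.1) holds. We do not claim that such a run stays close to the exact one.

One further invariant is the table of distances $\|c_j-c_l\|$. Theorem 2.4 approximates it, but approximating the table is a weaker goal than Shape, and we do not know its optimal dependence on $k$. It would also be interesting to know for which other symmetry groups the invariants of the error can be recorded as cheaply as its Gram matrix.

## A Useful facts

### A.1 The phase oracle

**Proof of Lemma 2.1.** Let $N=\lceil s\sigma\rceil$ and $K=10^6N$. Let $\mu_0$ be the average of $K$ independent uniform samples of the $Y_i$, so that $\mathbb E\|\mu-\mu_0\|^2\le\sigma^2/K$. All later operations are controlled on $x$, and we first describe them for fixed $x$ and $\mu_0$.

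**One Grover step.** For $f:[n]\to\mathbb C$, write $|f\rangle=n^{-1/2}\sum_if_i|i\rangle$. In particular $|\mathbf 1\rangle$ is the uniform superposition. Put $y_i=\langle x,Y_i-\mu_0\rangle/(2N)$, and let $\bar y$ and $\operatorname{Var}(y)$ be its mean and variance over $i$. The unitary
$$U=\big(2|\mathbf 1\rangle\langle\mathbf 1|-I\big)\operatorname{diag}\Big(\frac{1+\mathrm iy_i}{1-\mathrm iy_i}\Big)$$
costs two queries. It maps $|1-\mathrm iy\rangle$ to $(1+\mathrm i\bar y)|\mathbf 1\rangle-\mathrm i|y-\bar y\rangle$. Dividing by $1-\mathrm i\bar y$ gives
$$U\big(|\mathbf 1\rangle+|\xi\rangle\big)=\omega|\mathbf 1\rangle+|\xi\rangle,\qquad\omega=e^{2\mathrm i\arctan\bar y},\qquad\xi=\frac{-\mathrm i(y-\bar y)}{1-\mathrm i\bar y}.$$
Here $|\xi\rangle$ is orthogonal to $|\mathbf 1\rangle$ and has squared norm at most $\operatorname{Var}(y)$.

**Accumulating the phase.** Add a cyclic clock register with values $-K,\dots,N+K-1$. Define a unitary $W$ in two stages. First apply $U$ if the clock value lies in $\{0,\dots,N-1\}$. Then advance the clock on the component where the index register is $|\mathbf 1\rangle$, and do nothing on its orthogonal complement.

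The vector
$$|\kappa\rangle=\sum_{t=0}^{N-1}\omega^t|t\rangle\big(|\mathbf 1\rangle+|\xi\rangle\big)$$
satisfies $W\big(|\kappa\rangle+|{-1}\rangle|\mathbf 1\rangle\big)=|\kappa\rangle+\omega^N|N\rangle|\mathbf 1\rangle$. Outside $\{0,\dots,N-1\}$, the unitary $W$ simply advances $|t\rangle|\mathbf 1\rangle$. Define the unit vectors
$$|\mathrm{in}\rangle=K^{-1/2}\sum_{t=-K}^{-1}|t\rangle|\mathbf 1\rangle,\qquad|\mathrm{out}\rangle=K^{-1/2}\sum_{t=N}^{N+K-1}|t\rangle|\mathbf 1\rangle .$$
Applying the preceding identity $K$ times gives
$$W^K\big(|\mathrm{in}\rangle+K^{-1/2}|\kappa\rangle\big)=\omega^N|\mathrm{out}\rangle+K^{-1/2}|\kappa\rangle .$$

The procedure prepares $|\mathrm{in}\rangle$, applies $W^K$, multiplies by $e^{\mathrm i\langle x,\mu_0\rangle}$, and discards the clock and index registers. It makes $3K$ queries in total. The vector $|\kappa\rangle$ is used only in the analysis.

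**Error.** The last display implies
$$\big\|W^K|\mathrm{in}\rangle-\omega^N|\mathrm{out}\rangle\big\|^2\le\frac{4N(1+\operatorname{Var}(y))}K .$$
Since $\langle x,\mu-\mu_0\rangle=2N\bar y$ and $|\arctan t-t|\le|t|^3$, we also have
$$\big|\omega^N-e^{\mathrm i\langle x,\mu-\mu_0\rangle}\big|^2\le4\min\{1,N|\bar y|^3\}^2\le4N^{2/3}\bar y^2 .$$

Now average over $x$ with weights $\|\Psi_x\|^2$, and over $\mu_0$. The hypotheses give
$$\mathbb E\operatorname{Var}(y)\le\frac{s^2\sigma^2}{4N^2}\le\frac14,\qquad\mathbb E\bar y^2\le\frac{s^2\sigma^2}{4N^2K}\le\frac1{4K}.$$
So the expected Euclidean distance from $\sum_xe^{\mathrm i\langle x,\mu\rangle}|x\rangle|\Psi_x\rangle|\mathrm{out}\rangle$ is at most $(\sqrt5+1)/1000<0.005$.

Euclidean distance bounds the trace distance of pure states. Trace distance is convex and does not increase when registers are discarded. Since $|\mathrm{out}\rangle$ does not depend on $x$, the lemma follows. ∎

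### A.2 A random matrix bound

This is the usual net argument; see [Ver18, Section 4.4].

**Lemma A.1.** *Let $X$ have $k$ columns and independent mean-zero entries bounded by $\beta$ in absolute value. Let $\Pi$ be a fixed orthogonal projector of rank at most $k$. Then $\|\Pi X\|\le10\beta\sqrt k$ with probability at least $0.999$.*

**Proof.** Take $1/4$-nets of the unit spheres of the range of $\Pi$ and of $\mathbb R^k$, each with at most $9^k$ points. Then $\|\Pi X\|\le2\max u^TXv$, where the maximum is over pairs of net points. By Hoeffding's inequality, each pair has $u^TXv>5\beta\sqrt k$ with probability at most $e^{-25k/2}$. Finally, $81^ke^{-25k/2}<0.001$. ∎
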